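\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\ncut}{NCut}
\DeclareMathOperator{\ncutlim}{NCutLim}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{When and how much the result of graph clustering depends on the construction of the graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maier, von Luxburg and Hein showed that the normalized cut of a fixed hyperplane has different large sample limits on different neighborhood graphs. They asked when this changes the clustering itself. We give two answers. First, in dimension $d\ge3$ the dependence on the graph can be arbitrary. Assign a partition of the cube to each bandwidth of the Gaussian-weighted $k$-nearest neighbor (kNN) graph, in any continuous way. Then there is a single, almost uniform density on which all these graphs return their assigned partitions, up to any given error. The optimal normalized cut and the output of spectral clustering can be prescribed independently. Second, with many clusters the dependence is always present. For $d\ge2$ the clusters of the kNN graph are distributed like the data, while those of the $r$-graph are distributed uniformly over the support. Hence the two graphs have different optimal clusterings for all large numbers of clusters if and only if the density is not uniform.
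\end{abstract}

\section{Introduction}

Graph-based clustering has two stages. The data points are joined into a neighborhood graph, and the graph is then partitioned, usually by minimizing the normalized cut ($\ncut$) or by spectral clustering. The first stage involves several choices: a $k$-nearest neighbor (kNN) graph or an $r$-graph, the edge weights, and a bandwidth. One would like to know what these choices do to the clusters.

Maier, von Luxburg and Hein \cite{MLH} found that their effect survives in the large sample limit. The cut along a fixed hyperplane converges to an integral of $p^{1-1/d}$ on the kNN graph and of $p^2$ on the $r$-graph, where $p$ is the density. For three Gaussian mixtures they observed that the best hyperplanes differ as well. They left open when different limit expressions have different optimal solutions.

Since then the convergence of the optimal solutions has been established. After the work \cite{APP} on restricted classes of partitions, it was proved for optimal cuts on the $r$-graph in \cite{GS16,GSBLB,MP} and on the kNN graph in \cite{GT}. The corresponding results for graph Laplacians and spectral clustering are in \cite{THJ,GS18,CG}. These papers identify the limit problem for one graph at a time and for a fixed number of clusters. To our knowledge, comparisons between the solutions for different graphs still rest on examples.

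In this paper we compare the solutions. We first fix the number $K$ of clusters and ask which maps from graph constructions to clusterings can occur. In dimension $d\ge3$, every continuous map occurs, up to an arbitrarily small error (Theorem~\ref{thm:any}). This holds for every compact family of constructions whose limit expressions are not proportional. It includes the graphs of \cite{MLH} and the intermediate bandwidths that were not treated there. For the kNN graph and the $r$-graph, two arbitrary answers can even be supported by arbitrarily large margins and eigengaps (Theorem~\ref{thm:margin}).

We then fix an arbitrary density and let $K$ grow. We determine the optimal $\ncut$ value and the spatial distribution of the optimal clusters (Theorem~\ref{thm:many}). On the kNN graph this holds whenever $1\ll K\ll n/k$. It follows that the kNN graph and the $r$-graph disagree on a fraction of the data that is at least a constant times the total variation distance between $p$ and the uniform density.

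Several ideas come from elsewhere. Realizing a finite network by a domain with thin passages goes back to Colin de Verdi\`ere \cite{CdV}; see also the closure theorem for diffusion functionals in \cite{CS}. The new point here is that one domain realizes a different network for each graph construction. Theorem~\ref{thm:any} resembles Saari's results on voting rules \cite{Sa}. Examples in which a spectral cut is far from optimal are given in \cite{GM,CMWW}. Theorem~\ref{thm:many} is modeled on Zador's theorem on quantization \cite{Za}. Its constant comes from the problem of Cheeger clusters, which was introduced by Caroccia \cite{Ca} and studied further in \cite{BF}.

Section~\ref{sec:def} contains the definitions and Section~\ref{sec:main} the main results. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:out}. The proofs are in Section~\ref{sec:proofs}.

\section{Definitions and assumptions}\label{sec:def}

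Consider an undirected graph with weights $w_{ij}\ge0$ on points $x_1,\dots,x_n\in\R^d$. For a set $U$ of vertices put
\[
\cut(U)=\sum_{i\in U,\,j\notin U}w_{ij},\qquad \vol(U)=\sum_{i\in U}\sum_j w_{ij},\qquad \phi(U)=\frac{\cut(U)}{\vol(U)} .
\]
A partition $\cU=(U_1,\dots,U_K)$ into nonempty sets has normalized cut $\ncut(\cU)=\sum_i\phi(U_i)$. \emph{Spectral clustering} computes the first $K$ eigenvectors of $Lu=\lambda Du$, orthonormal with respect to the degree matrix $D$, where $L=D-(w_{ij})$. It returns an optimal $K$-means partition of the resulting $n$ points in $\R^K$.

Two partitions are compared by the minimal matching distance
\[
d_\nu(\cA,\cB)=\min_\pi\sum_i\nu(A_i\setminus B_{\pi(i)}),
\]
where $\pi$ runs over permutations. We write $d_{MM}$ if $\nu$ is the empirical measure of the sample, $d_p$ if it has density $p$, and $d_1$ if it is Lebesgue measure. We denote volume or cardinality by $|\cdot|$, perimeter in $\R^d$ by $\Per$, and the volume of the unit ball by $\eta_d$.

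A \emph{construction} is a kernel $\kappa(\rho,u)=f(u)1\{u\le R(\rho)\}$, where $\rho>0$ stands for the local density. The function $f$ is continuous, positive and non-increasing, with $f(0)=1$. The range $R$ is either continuous, positive and finite, or $R\equiv\infty$ and $f(u)=O(e^{-u})$. Put $u_{ij}=|x_i-x_j|/\eps_n$. A sequence of graphs \emph{follows} $\kappa$ at scale $\eps_n$ if almost surely:
\begin{itemize}
\item[(G1)] For some $c>0$ and all large $n$, we have $c\,1\{u_{ij}\le c\}\le w_{ij}\le e^{-u_{ij}}/c$ for $i\ne j$.
\item[(G2)] For each $\delta>0$ and all large $n$, we have $|w_{ij}-\kappa(p(x_i),u_{ij})|\le\delta$ for all $i\neq j$ with $\dist(x_i,\partial C)\ge\delta$ and $|u_{ij}-R(p(x_i))|\ge\delta$.
\end{itemize}
Here $p$ and $C$ are as in the following \textbf{general assumptions}, which hold throughout.
{\em
\begin{itemize}
\item The set $C\subset\R^d$, $d\ge2$, is the closure of a bounded, connected, open set with Lipschitz boundary.
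\item The points are drawn independently from a density $p$ that is continuous and positive on $C$ and zero elsewhere.
\item The scale satisfies $\eps_n\to0$ and $n\eps_n^d/\log n\to\infty$.
\end{itemize}}

A construction enters the limit only through the three functions
\[
v(\rho)=\rho^2\int_{\R^d}\kappa(\rho,|z|)\,dz,\qquad
\tau_m(\rho)=\frac{\rho^2}2\int_{\R^d}\kappa(\rho,|z|)\,|z_1|^m\,dz\quad(m=1,2).
\]
Let $E_m(u)=\int_C\tau_m(p)|\nabla u|^m$. For $m=1$ this is a weighted total variation in the interior of $C$. The limit of the normalized cut is
\[
\ncutlim(\cA)=\sum_{i=1}^K\frac{E_1(1_{A_i})}{\int_{A_i}v(p)} ,
\]
and the limit eigenvalue problem is that of $E_2$ in $L^2(v(p)\,dx)$. Constant factors in $v,\tau_1,\tau_2$ do not affect the resulting clusterings.

The \emph{standard family} consists of the following graphs. Gaussian weights are $\exp(-|x_i-x_j|^2/2\sigma_n^2)$, and for the kNN graph we put $r_n=(k_n/n)^{1/d}$.
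\begin{itemize}
\item \emph{Type $t\in[0,\infty)$:} the symmetric or mutual kNN graph with Gaussian weights and $r_n/\sigma_n\to t$. Here $\eps_n=r_n$, $f(u)=e^{-t^2u^2/2}$ and $R(\rho)=(\eta_d\rho)^{-1/d}$. The unweighted kNN graph has type $0$.
\item \emph{Type $\infty$:} every construction with constant $R$. This includes the $r$-graph ($\eps_n=r_n$, $R\equiv1$). It also includes the complete Gaussian graph and the Gaussian kNN graph with $r_n/\sigma_n\to\infty$ ($\eps_n=\sigma_n$, $R\equiv\infty$).
\end{itemize}
The limits in \cite{MLH} are those of types $0$ and $\infty$; see Table~\ref{tab}.

More generally, let constructions be indexed by a compact metric space $T$. We call the family \emph{separated} if two conditions hold:
\begin{itemize}
\item The functions $v_t(\rho)/v_t(1)$ and $\tau_{m,t}(\rho)/\tau_{m,t}(1)$ are continuous in $(t,\rho)$.
\item For $t\ne t'$ and $m=1,2$, the ratio $\tau_{m,t}/\tau_{m,t'}$ is not constant on any neighborhood of $\rho=1$.
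\end{itemize}
The standard family, with $T=[0,\infty]$, is separated (Lemma~\ref{lem:standard}).

\section{Main results: How the optimal clusterings depend on the graph}\label{sec:main}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
Graph & $\tau_1(\rho)$ & $\tau_2(\rho)$ & $v(\rho)$ & density $q$ of the clusters\\
\hline\hline
unweighted kNN, $t=0$ & $\rho^{1-1/d}$ & $\rho^{1-2/d}$ & $\rho$ & $\rho$\\ \hline
Gaussian kNN, $0<t<\infty$ & $\rho^2G_1(y)$ & $\rho^2G_2(y)$ & $\rho^2G_0(y)$ & $(G_0(y)/G_1(y))^d$\\ \hline
$r$-graph, $t=\infty$ & $\rho^2$ & $\rho^2$ & $\rho^2$ & $1$\\ \hline
\end{tabular}
\caption{The standard family at a point of density $\rho$, up to constant factors. Here $y=t(\eta_d\rho)^{-1/d}$ and $G_m(y)=\int_0^yu^{d+m-1}e^{-u^2/2}\,du$. The last column refers to Theorem~\ref{thm:many}.}\label{tab}
\end{table}

Let $\Omega=[0,1]^d$. Let $\mathcal P_K$ be the set of partitions of $\Omega$ into $K$ measurable sets of positive volume, with the distance $d_1$.

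\begin{theorem}[Every continuous dependence on the graph occurs]\label{thm:any}
Let $d\ge3$ and $K\ge2$, and let $T$ be a separated family, for example the standard family. Let $t\mapsto\cA_t$ and $t\mapsto\cB_t$ be any two continuous maps from $T$ to $\mathcal P_K$. For every $\gamma>0$ there is a density $p$ with support $C\subset\Omega$, smooth on $C$ and with $|p-1|\le\gamma$ on $C$, that has the following property. For every $t\in T$ and every sequence of graphs following construction $t$, almost surely
\[
\limsup_{n\to\infty}d_{MM}(\cU_n,\cA_t)\le\gamma\qquad\text{and}\qquad\limsup_{n\to\infty}d_{MM}(\cS_n,\cB_t)\le\gamma .
\]
Here $\cU_n$ is any minimizer of $\ncut$ and $\cS_n$ is any output of spectral clustering.
\end{theorem}

If $\ncutlim$ has a unique minimizer for each $t$, this minimizer is continuous in $t$, by Lemma~\ref{lem:models}. The theorem says that, up to an arbitrarily small error, there is no other constraint.

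When $p$ is almost constant, all limit functionals are almost proportional. The competing partitions in Theorem~\ref{thm:any} are therefore almost tied. If we only ask that $p$ be close to uniform in $L^1$, the ties can be replaced by arbitrarily large margins.

\begin{theorem}[Arbitrary results with arbitrary margins]\label{thm:margin}
Let $d\ge3$ and $K\ge2$. Let $T$ be a finite family with $\inf_\rho\tau_{m,t}(\rho)/\tau_{m,t'}(\rho)=0$ for all $t\ne t'$ and $m=1,2$, for example the unweighted kNN graph and the $r$-graph. Let $\cA_t,\cB_t\in\mathcal P_K$, $\gamma>0$ and $M\ge1$ be arbitrary. There is a density $p$, smooth on its support $C\subset\Omega$ and with $\int_\Omega|p-1|\le\gamma$, such that for each $t\in T$, almost surely for all large $n$:
\begin{itemize}
\item every partition $\cU$ with $\ncut(\cU)\le M\min\ncut$ satisfies $d_{MM}(\cU,\cA_t)\le\gamma$;
\item $d_{MM}(\cS_n,\cB_t)\le\gamma$, and the eigenvalues satisfy $\lambda_{K+1}\ge M\lambda_K$.
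\end{itemize}
\end{theorem}

These densities are built for the purpose. The next theorem holds for every density. Put
\[
\ell(x)=\frac{\tau_1(p(x))}{v(p(x))},\qquad Z=\int_C\ell^{-d},\qquad q=\frac{\ell^{-d}}Z,\qquad
c_d=\inf\ N^{-1-1/d}\sum_{i=1}^N\frac{\Per(F_i)}{|F_i|}.
\]
The infimum is over all $N\geq1$ and all disjoint sets $F_1,\dots,F_N\subset\Omega$ of positive volume. Let $\Delta_d\ge2^{-d}$ be the optimal density of sphere packings. The isoperimetric inequality and comparison with equal balls give
\begin{equation}\label{eq:cd}
d\eta_d^{1/d}\le c_d\le d\eta_d^{1/d}\Delta_d^{-1/d}.
\end{equation}
Finally put $\theta_d=\Delta_d(1+1/d)^{-d}$. In the plane $\theta_2>0.4$.

\begin{theorem}[The distribution of many clusters]\label{thm:many}
Let $d\ge2$ and let the graphs follow any construction. Almost surely the following holds for all sequences $K=K_n\to\infty$ with $K_n\eps_n^d\to0$. The optimal value satisfies
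\[
\frac{\min\ncut}{\eps_nK^{1+1/d}}\to c_dZ^{-1/d}.
\]
For any partitions $(U_1,\dots,U_K)$ with $\ncut\le(1+o(1))\min\ncut$ there are points $y_1,\dots,y_K\in C$ and numbers $s_n\to0$ such that:
\begin{itemize}
\item the measures $K^{-1}\sum_i\delta_{y_i}$ converge weakly to $q(x)\,dx$;
\item for all but $o(K)$ indices $i$, at least $(1-s_n)|U_i|$ points of $U_i$ lie within distance $s_n$ of $y_i$, and
\[
|U_i|\ge(\theta_d-s_n)\,\frac nK\,\frac{p(y_i)}{q(y_i)} .
\]
\end{itemize}
\end{theorem}

The condition $K_n\eps_n^d\to0$ says that a typical cluster is larger than a neighborhood. The formula for the optimal value fails if $K_n\eps_n^d\to\infty$, because $\ncut\le K$. Write $\TV(q,q')=\frac12\int|q-q'|$.

\begin{corollary}[When two graphs disagree]\label{cor}
Let two constructions have cluster densities $q$ and $q'$, and put $\Gamma=\theta_d\,\TV(q,q')\min_C(p/q)$.
\begin{itemize}
\item[(a)] If $K_n$ is as in Theorem~\ref{thm:many} for both graphs, their optimal partitions almost surely satisfy $\liminf d_{MM}(\cU_n,\cU_n')\ge\Gamma$.
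\item[(b)] For each $\gamma>0$ and all sufficiently large $K$, any minimizers $\cA,\cA'$ of the two limit functionals satisfy $d_p(\cA,\cA')\ge\Gamma-\gamma$.
\item[(c)] Take two different types of the standard family. If $p$ is constant on $C$, their limit functionals have the same minimizers for every $K$. Otherwise $\Gamma>0$, and for all large $K$ they have no common minimizer.
\end{itemize}
For the unweighted kNN graph and the $r$-graph, $\Gamma=\theta_d\,\TV(p,1/|C|)$.
\end{corollary}

Theorem~\ref{thm:many} gives a meaning to the exponents found in \cite{MLH}. Only the ratio $\ell=\tau_1/v$ matters, and it is proportional to the local mean edge length. The kNN graph gives each region a number of clusters proportional to its probability mass. Its optimal value is asymptotically the same for all densities. The $r$-graph gives each region a number of clusters proportional to its volume. Its optimal value depends on the distribution only through $|C|$.

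\section{Examples where different graphs give different clusterings}\label{sec:ex}

\emph{Example 1: two confident answers.} Let $d=3$ and $K=2$. By Theorem~\ref{thm:margin} there is a density on which the kNN graph separates the left half of the cube from the right half, while the $r$-graph separates the top from the bottom. On each graph, spectral clustering agrees with the exact optimum, the answer is reproduced on new samples, and $\lambda_3/\lambda_2\ge10^6$. So neither resampling nor the eigengap reveals that the other graph gives a nearly independent answer.

\emph{Example 2: the bandwidth.} Let $\cA_t=\cB_t$ be the split of the cube by the plane through its center with normal $(\cos a(t),\sin a(t),0)$, where $a$ is any continuous function on $[0,\infty]$. By Theorem~\ref{thm:any}, the clustering of the Gaussian kNN graph can follow this plane. It can make a full turn while $\sigma_n$ changes by one percent. It can also stay nearly fixed over several long ranges of bandwidths, with a different answer on each range.

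\emph{Example 3: a linear density.} Let $p(x)=\frac12+x_1$ on the unit square. With many clusters, the kNN graph places $5/8$ of them in the right half and the $r$-graph places $1/2$ of them there. Since $\TV(p,1)=1/8$, the optimal partitions eventually differ on more than $5\%$ of the points under every matching of labels.

\section{Outlook}

Theorems~\ref{thm:any} and~\ref{thm:margin} show that the usual consistency assumptions do not relate the results of different graphs. Their densities have supports with narrow passages, and we do not estimate the sample size at which the limit becomes visible. It would be useful to know how much freedom remains for Gaussian mixtures with few components. The construction needs $d\ge3$ in order to embed a complete graph, and we leave the planar case open. Theorem~\ref{thm:many} concerns nearly optimal normalized cuts and makes no claim about their spectral relaxation.

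\section{Proofs}\label{sec:proofs}

\subsection{Basic ideas}

\emph{First step: Pass to the limit.} Replacing each sample point by a small cell turns graph energies into integrals. For fixed $K$ this reduces everything to the limit problem (Section~\ref{sec:limit}).

\emph{Second step: Build a network that depends on the graph.} We join a grid of rooms by corridors with narrow gates. The strength of a gate depends on the density inside it and on the construction. Parallel corridors add their strengths. Gates in series combine by a minimum for cuts and like resistors for eigenvectors. With these operations, all edge weights can be prescribed up to a common additive function of the construction. This function is harmless, because in a complete graph with equal weights all partitions have the same normalized cut (Section~\ref{sec:network}).

\emph{Third step: Count clusters locally.} For large $K$ we cut the clusters along a grid. The cost of $N$ pieces in one grid cube is bounded below by a strictly convex function of $N$. Jensen's inequality gives the optimal value, and its equality case gives the distribution of the clusters (Section~\ref{sec:many}).

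Three technical lemmas are deferred to Section~\ref{sec:tech}. We often write $\eps$ for $\eps_n$.

\subsection{From the sample to the limit problem}\label{sec:limit}

This section adapts the method of \cite{GS16,GSBLB,GS18} to general constructions. The use of small cells follows \cite{MP,CG}.

\begin{lemma}[Cells]\label{lem:cells}
Almost surely, for large $n$ there are partitions of $C$ into cells $V_1,\dots,V_n$ with $\sup_{x\in V_i}|x-x_i|=o(\eps)$ and $np(x_i)|V_i|\to1$, uniformly in $i$.
\end{lemma}
\begin{proof}
Choose $\zeta=\zeta_n\to0$ with $\zeta^{d+2}n\eps^d/\log n\to\infty$. The Voronoi regions of a maximal $\zeta\eps$-separated subset of $C$ have diameter at most $2\zeta\eps$ and volume at least a constant times $(\zeta\eps)^d$. By the Chernoff bound and the Borel--Cantelli lemma, each region eventually contains its expected number of points up to a factor $1\pm\zeta$. Divide each region equally among its points.
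\end{proof}

The lemma shows that all kNN radii are of order $r_n$. Away from $\partial C$ they equal $(1+o(1))r_n(\eta_dp(x_i))^{-1/d}$ uniformly. This verifies (G1) and (G2) for the standard family.

From now on we fix a sample sequence for which the lemma, (G1) and (G2) hold. We identify a function on the sample with a function that is constant on the cells, and put $\hat U=\bigcup_{i\in U}V_i$. For $x\in V_i$ and $y\in V_j$ let
\[
W_n(x,y)=\frac{w_{ij}}{n^2\eps^d|V_i||V_j|},\qquad \omega_n(x)=\frac{\vol(\{i\})}{n^2\eps^d|V_i|},
\]
where we use $w_{ii}=1$ in the definition of $W_n$ only. Then $\omega_n(x)=\int W_n(x,y)\,dy+o(1)$ uniformly, and
\[
\cut(U)=n^2\eps^d\int_{\hat U}\int_{C\setminus\hat U}W_n,\qquad \vol(U)=n^2\eps^d\int_{\hat U}\omega_n .
\]
By (G1) there is $c'>0$ with
\begin{equation}\label{eq:crude}
c'\,1\{|x-y|\le c'\eps\}\le\eps^dW_n(x,y)\le e^{-|x-y|/\eps}/c' .
\end{equation}
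In particular $\omega_n$ is bounded above and away from zero.

\begin{lemma}[Local kernels]\label{lem:kernels}
For each $\delta>0$ there are $s_0>0$ and finitely many pairs of bounded, nonnegative, radial kernels $J_\pm$ with the following properties. Each $J_-$ has compact support and is bounded away from zero near the origin. For every set $Q\subset C$ of diameter at most $s_0$, one of the pairs satisfies:
\begin{itemize}
\item for $x\in Q$, the moments $\int J_\pm$ and $\frac12\int J_\pm|z_1|^m$ are within a factor $1\pm\delta$ of $v(p(x))$ and $\tau_m(p(x))$;
\item for each $s>0$ and $n\ge n_0(\delta,s)$, we have $J_-(\frac{x-y}\eps)\le\eps^dW_n(x,y)\le J_+(\frac{x-y}\eps)$ for all $y\in C$ and all $x\in Q$ with $\dist(x,\partial C)\ge s$.
\end{itemize}
\end{lemma}
\begin{proof}
For a level $\rho$ and a small $\zeta>0$ put
\begin{align*}
J_-(z)&=(1-\zeta)\rho^2f(|z|)\,1\{|z|\le\min(R(\rho)-\zeta,1/\zeta)\},\\
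J_+(z)&=(1+\zeta)\rho^2f(|z|)\,1\{|z|\le R(\rho)+\zeta\}+\min(\zeta,e^{-|z|}/c').
\end{align*}
As $\zeta\to0$, their moments tend to $v(\rho)$ and $\tau_m(\rho)$. By (G2), Lemma~\ref{lem:cells} and \eqref{eq:crude}, they bound $W_n$ as claimed whenever $p(x)$ is close enough to $\rho$. Now use compactness of $p(C)$ and uniform continuity of $p$.
\end{proof}

We need the same notion of convergence twice. A \emph{model of degree $m$} consists of a space of functions on a bounded set, an $m$-homogeneous energy $E$, which is quadratic for $m=2$, and a weight function $\omega$. For $m=1$ it defines the normalized cut $\sum_iE(1_{A_i})/\int_{A_i}\omega$. For $m=2$ it defines the eigenvalue problem of $E$ in $L^2(\omega)$. All functions are extended by zero to $\R^d$.

We say that models $(E_j,\omega_j)$ on subsets of a fixed bounded set \emph{converge} to $(E,\omega)$ if the following hold.
\begin{itemize}
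\item[(M0)] The $\omega_j$ are uniformly bounded above and away from zero on their domains, and $\omega_j\to\omega$ in measure.
\item[(M1)] Every sequence $u_j$ with $\|u_j\|_m+E_j(u_j)$ bounded has a subsequence converging in $L^m$. Along any such subsequence, the limit $u$ belongs to the limit space and $E(u)\le\liminf E_j(u_j)$.
\item[(M2)] For $m=2$, every $u$ of finite energy is an $L^2$ limit of functions $u_j$ with $E_j(u_j)\to E(u)$. For $m=1$, every partition of finite energy is an $L^1$ limit of partitions whose parts have converging energies.
\end{itemize}

\begin{lemma}[Convergence of solutions]\label{lem:models}
Let models converge, and fix $K$ and $M\ge1$. For $m=1$, the minimal normalized cuts converge. Partitions that are optimal up to the factor $M$ converge along subsequences to partitions that are optimal up to the factor $M$. For $m=2$, the first $K+1$ eigenvalues converge, and orthonormal eigenfunctions converge along subsequences to orthonormal eigenfunctions.
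\end{lemma}
\begin{proof}
Let $m=1$. By (M2), the upper limit of the minima is at most the infimum of the limit problem. Consider partitions with bounded normalized cut, and apply (M1) to $1_A/\int_A\omega_j$ for each part $A$. A sequence that converges in $L^1$ is uniformly integrable, so $\int_A\omega_j$ stays away from zero. Hence a subsequence converges to a partition with parts of positive volume. By (M1), its normalized cut is at most the lower limit. This proves both claims.

For $m=2$, the parallelogram law and (M1) show that linear combinations of the sequences in (M2) again satisfy (M2). The Courant--Fischer formula then bounds the upper limits of the eigenvalues. Applying (M1) to the eigenfunctions bounds the lower limits and identifies the limit functions, as in \cite{GS18}.
\end{proof}

\begin{proposition}[The limit for fixed $K$]\label{prop:limit}
For $m=1,2$, the graph models with weight $\omega_n$ and energy
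\[
E_{m,n}(u)=\frac1{2\eps^m}\iint W_n(x,y)|u(x)-u(y)|^m\,dx\,dy
\]
converge to $(E_m,v(p))$.
\end{proposition}
\begin{proof}
Condition (M0) follows from Lemma~\ref{lem:kernels}. For (M1) we use the following theorem of Ponce \cite[Theorem~1.2]{Po}. Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $J\ge0$ be a nonzero, bounded, radial kernel with compact support. Suppose that $u_n$ is bounded in $L^m(D)$ and
\[
\frac1{2\eps^{d+m}}\int_D\int_DJ\Big(\frac{x-y}\eps\Big)|u_n(x)-u_n(y)|^m\,dx\,dy\le B .
\]
Then $(u_n)$ is relatively compact in $L^m(D)$, and each limit $u$ satisfies $\big(\frac12\int J|z_1|^m\big)\int_D|\nabla u|^m\le B$. Applied on $C$ with \eqref{eq:crude}, this gives compactness. Applied on disjoint small interior cubes with the kernels $J_-$, it gives the lower bound as the cubes exhaust $C$ and $\delta\to0$.

For (M2), extend $u$ to a function in $BV(\R^d)$ or $H^1(\R^d)$ whose derivative does not charge $\partial C$. For a closed set $F$ and a radial $J$ with finite $m$-th moment, the translation estimate for such functions gives
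\[
\limsup_{\eps\to0}\frac1{2\eps^m}\int_F\int J(z)|u(x+\eps z)-u(x)|^m\,dz\,dx\le\Big(\frac12\int J|z_1|^m\Big)\int_F|\nabla u|^m .
\]
Use this with $J_+$ on small interior cubes whose faces are not charged, and with \eqref{eq:crude} on the remaining boundary strip. It follows that $\limsup E_{m,n}(u)\le E_m(u)$.

Now choose $Y_i\in V_i$ uniformly and independently, and give vertex $i$ the value $u(Y_i)$. The expected energy of this function is at most $E_{m,n}(u)$. Its expected $L^m$ distance from $u$ tends to zero. Hence suitable realizations satisfy (M2). For a partition, use the same $Y_i$ for all parts and argue with the sum of their energies. By (M1), each energy then converges.
\end{proof}

We also note that for a fixed measurable set $A$, the cells of the sample points in $A$ almost surely converge to $A\cap C$ in measure. This follows by approximating $1_A$ with continuous functions and applying the law of large numbers.

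\subsection{Proofs of Theorems~\ref{thm:any} and~\ref{thm:margin}}\label{sec:network}

Normalize so that $\tau_{m,t}(1)=v_t(1)=1$. Fix a compact interval $I\subset(0,\infty)$ with $1$ in its interior. A \emph{gate} $g$ consists of a centered ball $D_g\subset\R^{d-1}$ and a smooth function $h_g:D_g\to I$ that equals $1$ near $\partial D_g$. Its strength is
\[
S_{m,g}(t)=\int_{D_g}\tau_{m,t}(h_g(y))\,dy .
\]
Every positive linear combination of the functions $t\mapsto\tau_{m,t}(\rho)$, $\rho\in I$, is a uniform limit of such strengths.

A \emph{chain} is a finite list of gates. Its strength is $\min_gS_{1,g}$ for $m=1$ and $(\sum_g1/S_{2,g})^{-1}$ for $m=2$. Let $\cW_m\subset C(T)$ be the set of nonempty finite sums of strengths of chains. It is closed under sums and positive multiples.

Divide $\Omega$ into $N$ congruent cubes $Q_1,\dots,Q_N$. The \emph{network} with weights $w_{ab}$ is the model on functions constant on these cubes, with $\omega=1$ and energy $\sum_{a<b}w_{ab}|u_a-u_b|^m$.

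\begin{proposition}[One density for all networks]\label{prop:net}
Let $d\ge3$ and $w^{(m)}_{ab}\in\cW_m$ for $a<b$ and $m=1,2$. There are smooth densities $p_j$ on subsets of $\Omega$ that satisfy the general assumptions, take values in $(1+o(1))I$, converge to $1$ in $L^1(\Omega)$, and have the following property. Whenever $t_j\to t$ and $m\in\{1,2\}$, the models $(E_m,v(p_j))$ for construction $t_j$ converge, after rescaling the energy, to the network with weights $w^{(m)}_{ab}(t)$.
\end{proposition}
\begin{proof}
\emph{The support.} The chains that make up $w^{(m)}_{ab}$, and their gates, are said to be of kind $m$. Shrink each $Q_a$ about its center by the factor $1-1/j$. For every chain of $w^{(1)}_{ab}$ or $w^{(2)}_{ab}$, join the shrunken cubes $a$ and $b$ by a smooth arc that runs in the gaps and contains a straight segment. Since $d\ge3$, the arcs can be chosen disjoint.

Next choose $\xi\le1/j$ small. If a chain has $H$ gates, place $H-1$ cubes of side $\xi$, called chambers, in a row along its straight segment. Thicken the two remaining ends of the arc into thin arms with flat ends, and attach them to the shrunken cubes. A shrunken cube with its arms is a room. Arrange that consecutive faces along the segment are parallel and at distance $L=\xi$ for kind $1$ and $L=\xi^3$ for kind $2$. Rooms and chambers are called blocks. They are connected Lipschitz domains with disjoint closures.

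Finally choose $\alpha>0$ very small. Bridge the gap of each gate $g$ by the tube $[0,L]\times sD_g$, where $s^{d-1}=\alpha$ for kind $1$ and $s^{d-1}=\xi\alpha$ for kind $2$. The support $C_j$ is the union of the blocks and the tubes.

\emph{The density.} On the longer cylinder $[-\xi^4,L+\xi^4]\times sD_g$, whose ends reach into the adjacent blocks, put $\tilde p(z,y)=h_g(y/s)$. Interpolate smoothly to $1$ over a further length $\xi^4$, and put $\tilde p=1$ elsewhere. Let $p_j=\tilde p/\int_{C_j}\tilde p$. The normalizing factor tends to $1$, so it changes all energies by a factor $1+o(1)$. Condition (M0) is clear.

Divide $E_1$ by $\alpha$ and $E_2$ by $\alpha\xi^{-2}$. After this rescaling, the number $s^{d-1}L^{1-m}S_{m,g}(t)$ becomes
\[
c_g=S_{m,g}(t)\quad\text{if $g$ is of kind $m$},\qquad c_g=\xi S_{m,g}(t)\quad\text{otherwise}.
\]

\emph{Condition (M1).} Let $u$ have bounded $L^m$ norm and bounded rescaled energy. Below, $\Lambda_j$ denotes constants that depend on the blocks but not on $\alpha$ or $t$. Let $u_P$ be the mean of $u$ on a block $P$. The Sobolev--Poincar\'e inequality gives
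\[
\|u-u_P\|_{L^{m^*}(P)}=O(\Lambda_j\alpha^{1/m}),\qquad 1/m^*=1/m-1/d .
\]
The end of a cylinder inside $P$ has volume at least $\alpha/\Lambda_j$. By H\"older's inequality, the $L^m$ average of $u-u_P$ over this end is $O(\Lambda_j\alpha^{1/d})$. We choose $\alpha=\alpha_j$ so small that all such errors tend to zero.

On each line parallel to the axis of a cylinder, $\int|\partial_zu|^m$ is at least $(L+2\xi^4)^{1-m}$ times the $m$-th power of the difference between the means over the two ends. The weight is constant on each line. Integrating over the lines shows that the rescaled energy is at least
\begin{equation}\label{eq:gates}
(1-o(1))\sum_gc_g\big(|u_{P(g)}-u_{P'(g)}|-o(1)\big)_+^m ,
\end{equation}
where $P(g)$ and $P'(g)$ are the blocks joined by $g$.

The means on the rooms are bounded, so along a subsequence they converge to numbers $u_a$. By \eqref{eq:gates}, the means on the chambers satisfy $|u_P|^m=O(1/\xi)$. The chambers therefore contribute $O(\xi^{d-1})+o(1)$ to $\int|u|^m$. Integration along the lines shows that the tubes contribute $O(\Lambda_j\alpha)$. Hence $u\to\sum_au_a1_{Q_a}$ in $L^m$.

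In \eqref{eq:gates}, drop the chains that are not of kind $m$ and minimize over the values in the chambers. A chain joining $a$ and $b$ then contributes, in the limit, its strength times $|u_a-u_b|^m$. This proves the lower bound.

\emph{Condition (M2).} For $m=1$, give each room its label. Cut each chain between differently labeled rooms across the middle of its weakest gate. For $m=2$, take $u$ constant on the blocks and linear in the tubes, with the minimizing values in the chambers. In both cases the chains of the other kind contribute $O(\xi)$.
\end{proof}

\begin{lemma}[Attainable weights]\label{lem:approx}
Let $m\in\{1,2\}$ and $\zeta>0$, and let $g_{ab}\ge0$ be finitely many continuous functions on $T$.
\begin{itemize}
\item[(a)] If $T$ is separated, then for every $I$ there are $w_{ab}\in\cW_m$ and one function $Y\in C(T)$ with $|w_{ab}-Y-g_{ab}|\le\zeta$ on $T$ for all $a<b$.
\item[(b)] Under the assumptions of Theorem~\ref{thm:margin}, this holds with $Y=0$ if $I$ is large enough.
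\end{itemize}
\end{lemma}
\begin{proof}
(a) We show that $\cW_m-\cW_m$ is dense in $C(T)$. Let $\nu$ be a signed measure on $T$ that annihilates $\cW_m$. Let $\psi$ be a positive linear combination of functions $t\mapsto\tau_{m,t}(\rho)$, $\rho\in I$. Positive constants are also such combinations. Chains with two gates therefore give, for all $\lambda>0$,
\[
\int\min(\psi,\lambda)\,d\nu=0\quad(m=1),\qquad \int\frac{\lambda\psi}{\lambda+\psi}\,d\nu=0\quad(m=2).
\]
In either case the image of $\nu$ under $\psi$ vanishes. For $m=1$, take two distributional derivatives in $\lambda$. For $m=2$, expand in powers of $1/\lambda$. Thus $\int\psi^k\,d\nu=0$ for all $k\ge0$.

These integrals are polynomials in the coefficients of $\psi$. Hence $\nu$ annihilates all products of the functions $t\mapsto\tau_{m,t}(\rho)$. These functions separate the points of $T$, so $\nu=0$ by the Stone--Weierstrass theorem.

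Now approximate each $g_{ab}$ by $w'_{ab}-w''_{ab}$ with $w'_{ab},w''_{ab}\in\cW_m$. Put $Y=\sum_{a<b}w''_{ab}$ and $w_{ab}=w'_{ab}+(Y-w''_{ab})$, which belongs to $\cW_m$.

(b) Fix $t$. For each $t'\ne t$ there is a gate whose strength is arbitrarily large at $t$ and arbitrarily small at $t'$. Put these gates in a chain together with a gate of constant strength $1$. The strength of this chain approximates the indicator function of $t$. Take positive combinations of such chains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
By compactness, all parts of all $\cA_t$ and $\cB_t$ have volume at least $2\beta$ for some $\beta>0$. Let $\delta>0$ be small. In this proof, constants in $O(\cdot)$ depend only on $K$ and $\beta$.

\emph{The weights.} Choose a finite continuous partition of unity $(\chi_l)$ on $T$, a grid of $N>K$ cubes, and partitions $\cA^l,\cB^l$ into unions of grid cubes, such that
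\[
d_1(\cA^l,\cA_t)\le\delta\quad\text{and}\quad d_1(\cB^l,\cB_t)\le\delta\qquad\text{whenever }\chi_l(t)>0 .
\]
We call such $l$ active at $t$. Put
\[
g^{(1)}_{ab}(t)=N^{-2}\sum_l\chi_l(t)\,1\{Q_a\text{ and }Q_b\text{ lie in the same part of }\cA^l\},
\]
and define $g^{(2)}_{ab}$ in the same way from $\cB^l$. Lemma~\ref{lem:approx}(a), with $\zeta=\delta/(KN^2)$ and a short interval $I$, gives weights $w^{(m)}_{ab}$. We first solve the network problems for a fixed $t$.

\emph{The normalized cut of the network.} For a partition $\cD$ into unions of grid cubes, the common weight $Y(t)$ contributes
\[
Y(t)\sum_iN^2(1-|D_i|)=Y(t)N^2(K-1),
\]
which does not depend on $\cD$. Up to an error of at most $\delta$, the rest of the normalized cut is
\[
F(\cD)=\sum_l\chi_l(t)\sum_{i=1}^K\sum_{k=1}^K\frac{|A^l_k\cap D_i|}{|D_i|}\,|A^l_k\setminus D_i| .
\]
For active $l$ we have $F(\cA^l)=O(\delta)$. Hence every minimizer $\cD$ has $F(\cD)=O(\delta)$, and for some active $l$ the inner double sum is $O(\delta)$. The sum over $k$ is a weighted average. So there are indices $k(i)$ with $\sum_i|A^l_{k(i)}\setminus D_i|=O(\delta)$. Since $|A^l_k|\ge\beta$, the map $i\mapsto k(i)$ is injective for small $\delta$. Therefore
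\begin{equation}\label{eq:goal1}
d_1(\cD,\cA_t)=O(\delta).
\end{equation}

\emph{The eigenvectors of the network.} The first eigenvector is constant. On functions of mean zero, the common weight contributes $Y(t)N^2\|u\|_2^2$, which changes neither the eigenvectors nor their order. Up to an error of at most $\delta\|u\|_2^2$, the rest of the energy is
\[
G(u)=\sum_l\chi_l(t)\sum_k|B^l_k|\int_{B^l_k}|u-\Pi_lu|^2 .
\]
Here $\Pi_l$ is the orthogonal projection onto the functions constant on the parts of $\cB^l$. Define $\Pi_t$ in the same way from $\cB_t$. For active $l$ we have $\|\Pi_l-\Pi_t\|=O(\sqrt\delta)$.

Use the mean-zero functions in the range of an active $\Pi_l$ as a test space. This shows that each of the first $K$ normalized eigenvectors has $G(u)=O(\delta)$. Since $|B_k^l|\ge\beta$, it follows that $\|u-\Pi_tu\|_2^2=O(\delta)$.

Let $\Phi=(u_1,\dots,u_K)$ and let $z_k$ be its mean on the part $B_{t,k}$. The square matrix with rows $|B_{t,k}|^{1/2}z_k$ has Gram matrix $\mathrm{Id}+O(\delta)$. Hence, for small $\delta$,
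\begin{equation}\label{eq:goal2}
|z_k-z_{k'}|\ge1\quad(k\ne k'),\qquad\sum_k\int_{B_{t,k}}|\Phi-z_k|^2=O(\delta).
\end{equation}

\emph{From the network to the sample.} Take the densities $p_j$ of Proposition~\ref{prop:net}. We claim that for large $j$ and all $t\in T$, every minimizer of $\ncutlim$ satisfies \eqref{eq:goal1}, and every choice of the first $K$ eigenfunctions satisfies \eqref{eq:goal2} for suitable $z_k$. Here Lebesgue measure is replaced by $p_j\,dx$ and the constants in $O(\delta)$ are doubled. Otherwise there are counterexamples along a subsequence with $t_j\to t$. By Lemma~\ref{lem:models}, a further subsequence converges to a solution of the network at $t$. This contradicts \eqref{eq:goal1} or \eqref{eq:goal2}, because $\cA_t$ and $\cB_t$ are continuous.

Fix such a $j$, large enough that $|p_j-1|\le\gamma$ on $C_j$, and put $p=p_j$. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:models}, almost surely both estimates hold on the sample for large $n$, with the empirical measure. In particular $d_{MM}(\cU_n,\cA_t)=O(\delta)$.

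It remains to treat $K$-means. The centers $z_1,\dots,z_K$ have mean squared error $O(\delta)$, so the optimal centers do too. Thus, for all but an $O(\delta)$ fraction of the points, the optimal center assigned to a point of $B_{t,k}$ is at distance less than $1/2$ from $z_k$. No center is that close to two of the $z_k$. Each $z_k$ needs a center, because each part has mass at least $\beta$. This matches the centers with the parts and gives $d_{MM}(\cS_n,\cB_t)=O(\delta)$. Choosing $\delta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Repeat the preceding proof with exactly one active index $l$ for each $t$. Use Lemma~\ref{lem:approx}(b), so that $Y=0$, and choose $\zeta$ after $N$. In the network of degree $1$, the partition $\cA^l$ has normalized cut at most $KN^2\zeta$. Every other partition has normalized cut at least $N^{-2}-KN^2\zeta$. In the network of degree $2$ we have $\lambda_K\le N^2\zeta$ and $\lambda_{K+1}\ge\beta-N^2\zeta$. For small $\zeta$ both ratios exceed $2M$. Lemma~\ref{lem:models} carries these statements first to $p_j$ and then to the sample.
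\end{proof}

\subsection{Proofs of Theorem~\ref{thm:many} and Corollary~\ref{cor}}\label{sec:many}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $a_n=c_dZ^{-1/d}\eps K^{1/d}$, so that $a_n\to0$. The first claim is that $\min\ncut=(1+o(1))Ka_n$.

Fix a small $\delta>0$ and then a much smaller mesh size $s>0$. Call a cube of side $s$ \emph{interior} if it lies in $C$ at distance at least $s$ from $\partial C$. For small $s$, Lemma~\ref{lem:kernels} applies to a neighborhood of each interior cube. Moreover, the interior cubes of any grid have total $q$-mass at least $1-\delta$, and on each of them
\begin{equation}\label{eq:ell}
\ell(x)/s=(1+O(\delta))\,(Zq(Q))^{-1/d},\qquad q(Q)=\int_Qq .
\end{equation}
Constants in $O(\delta)$ do not depend on $\delta$ or $s$. All estimates are for large $n$.

\emph{Upper bound.} Take $N$ sets that attain $c_d$ up to a factor $1+\delta$. Divide each interior cube $Q$ of a grid into $H_Q^d$ equal subcubes, where
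\[
H_Q=\big\lceil((1+2\delta)Kq(Q)/N)^{1/d}\big\rceil ,
\]
and put a scaled copy of the $N$ sets into each subcube. This gives at least $K$ disjoint sets. Keep $K-1$ of them, $F_1,\dots,F_{K-1}$. With $\ell$ evaluated in the cube containing $F_i$, equation \eqref{eq:ell} gives
\[
\sum_i\eps\ell\,\frac{\Per(F_i)}{|F_i|}\le(1+O(\delta))Ka_n .
\]

Choose $Y_j\in V_j$ uniformly and independently, and let $U_i=\{j:Y_j\in F_i\}$. By Lemma~\ref{lem:kernels} and the translation estimate,
\[
\mathbb E\cut(U_i)\le(1+\delta)n^2\eps^{d+1}\tau_1\Per(F_i),\qquad \mathbb E\vol(U_i)=(1+O(\delta))n^2\eps^dv|F_i| .
\]
The expected size of $U_i$ is of order $n/K\gg\log n$, and all degrees are comparable. So with probability tending to one, all volumes are within a factor $1\pm\delta$ of their means. By Markov's inequality, some realization also has $\sum_{i<K}\phi(U_i)\le(1+O(\delta))Ka_n$.

Let $U_K$ be the set of remaining points. It contains the points near $\partial C$, so its volume is a fixed positive fraction of the total. Its cut is at most $\sum_{i<K}\cut(U_i)$. Hence $\phi(U_K)=o(Ka_n)$. As $\delta$ is arbitrary, $\min\ncut\le(1+o(1))Ka_n$.

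\emph{Cutting the clusters into pieces.} Let $(U_i)$ be any partition with $\ncut\le(1+o(1))Ka_n$. For a grid of mesh $s$ define the pieces $U_{iQ}=U_i\cap Q$, omitting empty ones, and put
\[
\pi_{iQ}=\frac{\vol(U_{iQ})}{\vol(U_i)},\qquad\psi_i=\sum_Q\pi_{iQ}\,\phi(U_{iQ}).
\]
The difference $\psi_i-\phi(U_i)$ is the weight of the ordered pairs in $U_i$ that the grid separates, divided by $\vol(U_i)$. A randomly shifted grid separates $x_j$ and $x_{j'}$ with probability at most $d|x_j-x_{j'}|/s$. By \eqref{eq:crude}, the expected difference is $O(\eps/s)=o(a_n)$. We can therefore fix a shift with
\begin{equation}\label{eq:shift}
\sum_i\psi_i\le\ncut+o(Ka_n)\le(1+o(1))Ka_n .
\end{equation}

Call a piece \emph{regular} if its cube is interior and $\phi(U_{iQ})\le\sqrt{a_n}$. By \eqref{eq:shift}, the pieces with $\phi>\sqrt{a_n}$ have total $\pi$-weight $o(K)$. Let $X$ be the total weight of the other irregular pieces. Together they contain $O(sn)$ points, and by Lemma~\ref{lem:iso} each has $\phi\ge c\eps(n/|U_{iQ}|)^{1/d}$. Jensen's inequality and $\pi_{iQ}\le1$ show that they contribute at least a constant times $\eps X^{1+1/d}s^{-1/d}$ to $\sum_i\psi_i$. Hence $X=O(s^{1/(d+1)}K)$. For small $s$, the irregular pieces have total weight at most $\delta K$.

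\emph{Lower bound.} Take $N$ regular pieces in one cube $Q$. Apply Lemma~\ref{lem:smooth}, with the kernel $J_-$, to the sets $\hat U_{iQ}/\eps$, and scale back. This gives disjoint sets $F_i$ within distance $o(1)$ of $Q$ with
\begin{equation}\label{eq:piece}
\eps\ell\,\frac{\Per(F_i)}{|F_i|}\le(1+O(\delta))\,\phi(U_{iQ}),\qquad|F_i|\le(1+\delta)|\hat U_{iQ}| .
\end{equation}
By the definition of $c_d$ and \eqref{eq:ell}, these $N$ pieces satisfy
\[
\sum\phi(U_{iQ})\ge(1-O(\delta))\,Ka_n\,q(Q)\Big(\frac N{Kq(Q)}\Big)^{1+1/d}.
\]

Let $S\subset\{1,\dots,K\}$. For an interior cube $Q$ and $\lambda\in(0,1)$ put
\[
b_Q(\lambda)=\frac{\#\{i\in S:\ U_{iQ}\text{ regular},\ \pi_{iQ}>\lambda\}}{Kq(Q)} .
\]
Since $\pi_{iQ}=\int_0^11\{\pi_{iQ}>\lambda\}\,d\lambda$, we obtain
\begin{equation}\label{eq:layer}
\frac1{Ka_n}\sum_{i\in S}\psi_i\ge(1-O(\delta))\sum_Qq(Q)\int_0^1b_Q^{1+1/d},\qquad
\sum_Qq(Q)\int_0^1b_Q\ge\frac{|S|}K-\delta .
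\end{equation}
Jensen's inequality now gives
\begin{equation}\label{eq:subset}
\frac1{Ka_n}\sum_{i\in S}\psi_i\ge\Big(\frac{|S|}K\Big)^{1+1/d}-O(\delta).
\end{equation}
For $S=\{1,\dots,K\}$, this and \eqref{eq:shift} prove the formula for the optimal value.

\emph{Locations.} Keep $S=\{1,\dots,K\}$. For $b\ge0$, the quantity $b^{1+1/d}-1-(1+\frac1d)(b-1)$ is at least a constant times $\min(|b-1|,|b-1|^2)$. Hence \eqref{eq:shift} and \eqref{eq:layer} imply
\[
\sum_Qq(Q)\int_0^1|b_Q-1|=O(\sqrt\delta).
\]
So there is $\lambda\ge1-\delta^{1/4}$ with $\sum_Qq(Q)|b_Q(\lambda)-1|=O(\delta^{1/4})$.

Call $Q$ the home of $U_i$ if $U_{iQ}$ is regular and $\pi_{iQ}>\lambda$. As $\lambda>1/2$, a cluster has at most one home. The numbers of clusters with home $Q$ differ from $Kq(Q)$ by $O(\delta^{1/4}K)$ in total. In particular, all but $O(\delta^{1/4}K)$ clusters have a home. It contains all but an $O(\delta^{1/4})$ fraction of their points. Let $y_i$ be the center of the home, and choose $y_i\in C$ arbitrarily if there is none. Letting $\delta$ and $s$ tend to zero slowly with $n$ proves the claims about locations.

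\emph{Sizes.} Apply \eqref{eq:subset} to the complement of a set $S$ and subtract from \eqref{eq:shift}. Since $1-(1-b)^{1+1/d}\le(1+\frac1d)b$, this gives, uniformly in $S$,
\[
\sum_{i\in S}\psi_i\le(1+\tfrac1d)|S|a_n+o(Ka_n).
\]
Thus $\psi_i\le(1+\frac1d+o(1))a_n$ for all but $o(K)$ indices. For a cluster with a home, \eqref{eq:piece} and the isoperimetric inequality give
\[
\psi_i\ge(1-o(1))\,\eps\ell(y_i)\,d\eta_d^{1/d}\Big(\frac{np(y_i)}{|U_i|}\Big)^{1/d}.
\]
Combining the two estimates with $\ell=(Zq)^{-1/d}$ and \eqref{eq:cd} yields the bound on $|U_i|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Relabel so that $U_i$ is matched with $U_i'$. Every limit point of the empirical distribution of the pairs $(y_i,y_i')$ is a coupling of $q$ and $q'$. It therefore has mass at least $\TV(q,q')$ off the diagonal. Take the same $s_n$ for both graphs. Then at least $(\TV(q,q')-o(1))K$ indices satisfy $|y_i-y_i'|>2s_n$ and the last item of Theorem~\ref{thm:many} for both partitions. For these indices $|U_i\cap U_i'|\le s_n(|U_i|+|U_i'|)$, which sums to $o(n)$. Summing the lower bounds on $|U_i|$ gives (a). The argument only uses that the partitions are optimal up to a factor $1+o(1)$.

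(b) Suppose that the claim fails for some $K_j\to\infty$. Fix a sample sequence as in Section~\ref{sec:limit}. By (M2) and Lemma~\ref{lem:models}, for rapidly increasing $n_j$ there are partitions of the two graphs into $K_j$ parts that are optimal up to a factor $1+1/j$ and have distance at most $\Gamma-\gamma/2$. We can also ensure that $K_j\eps_{n_j}^d\to0$ for both graphs. This contradicts the argument for (a).

(c) If $p$ is constant, the two functionals are proportional. Otherwise $p(C)$ is a nondegenerate interval, and Lemma~\ref{lem:standard} gives $q\ne q'$. Now apply (b).
\end{proof}

\subsection{Small sets, smoothing, and the standard family}\label{sec:tech}

\begin{lemma}[Small sets]\label{lem:iso}
There are $c,s_1>0$ such that, for large $n$, every nonempty set $U$ of sample points of diameter at most $s_1$ satisfies $\phi(U)\ge c\min\{1,\eps(n/|U|)^{1/d}\}$.
\end{lemma}
\begin{proof}
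Put $F=\hat U$. Since $\partial C$ is Lipschitz, for small $s_1$ there is a truncated cone $V\subset B(0,c'\eps)$, of volume of order $\eps^d$, with $F+V\subset C$. Let $H$ be the least positive integer with $H^d|V|\ge2|F|$, and let $z$ be uniform in $V$. For $x\in F$, we have $x+Hz\notin F$ with probability at least $1/2$. In that case one of the $H$ steps from $x+lz$ to $x+(l+1)z$ leaves $F$. Hence
\[
|F|/2\le H\,\mathbb E\,|\{y\in F:\ y+z\in C\setminus F\}| .
\]
By \eqref{eq:crude}, $\phi(U)$ is at least a constant times $1/H$. Finally, $H=O(1+|F|^{1/d}/\eps)$ and $|F|=O(|U|/n)$.
\end{proof}

The next lemma combines a mollification argument as in \cite{GMT} with the uncrossing of cuts as in \cite{ST}. Its constants do not depend on the number of sets.

\begin{lemma}[Smoothing disjoint sets]\label{lem:smooth}
Let $J$ be one of the kernels $J_-$. Put $\tau_J=\frac12\int J|z_1|$ and $P_J(A)=\int_A\int_{A^c}J(x-y)\,dy\,dx$. For every $\delta>0$ there are $H,\lambda>0$ with the following property. If $A_1,\dots,A_N$ are disjoint bounded sets of positive volume with $P_J(A_i)\le\lambda|A_i|$, then there are disjoint sets $F_i$, each within distance $H$ of $A_i$, with
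\[
\tau_J\Per(F_i)\le(1+\delta)P_J(A_i),\qquad|F_i\triangle A_i|\le\delta|A_i| .
\]
\end{lemma}
\begin{proof}
Let $A=A_i$ and $g(z)=\|1_A(\cdot+z)-1_A\|_1$, so that $P_J(A)=\frac12\int Jg$. The function $g$ is subadditive, and $J$ is bounded away from zero near the origin. Hence $g(z)=O((1+|z|)P_J(A))$.

Let $u_i$ be the convolution of $1_A$ with a fixed mollifier scaled to radius $H\ge1$. The second derivatives of the mollifier have integral zero, so
\[
\|u_i-1_A\|_1=O(HP_J(A)),\qquad\|\nabla^2u_i\|_1=O(P_J(A)/H).
\]
Taylor's formula gives $\|z\cdot\nabla u_i\|_1\le g(z)+|z|^2\|\nabla^2u_i\|_1$. Integrating against $J/2$ yields
\[
\tau_J\|\nabla u_i\|_1\le(1+O(1/H))P_J(A).
\]
Fix $H$ large and $\zeta$ small. By the coarea formula there is a level $h_i\in(\zeta,1-\zeta)$ such that $F_i=\{u_i>h_i\}$ satisfies the perimeter bound.

These sets may overlap. For any two sets,
\[
\Per(F\setminus F')+\Per(F'\setminus F)\le\Per(F)+\Per(F').
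\]
So the intersection can be removed from one of the two without increasing its perimeter. Do this once for each pair. Since $\sum_iu_i\le1$, no point with $u_i>1-\zeta$ is ever removed from $F_i$. Thus $\{u_i>1-\zeta\}\subset F_i\subset\{u_i>\zeta\}$, and
\[
|F_i\triangle A_i|\le\|u_i-1_{A_i}\|_1/\zeta=O(H\lambda/\zeta)\,|A_i| .
\]
Choose $\lambda$ small.
\end{proof}

\begin{lemma}[The standard family]\label{lem:standard}
The standard family is separated. For $t\ne t'$, the functions $\tau_{1,t}/v_t$ and $\tau_{1,t'}/v_{t'}$ are not proportional on any interval.
\end{lemma}
\begin{proof}
Polar coordinates give the expressions in Table~\ref{tab}. After division by their values at $\rho=1$, they are continuous on $[0,\infty]\times(0,\infty)$. The logarithmic derivative of $\tau_{m,t}$ at $\rho=1$ is
\[
2-\frac1d\Big(\int_0^1u^{d+m-1}e^{y^2(1-u^2)/2}\,du\Big)^{-1},\qquad y=t\eta_d^{-1/d}.
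\]
It increases strictly from $1-m/d$ at $t=0$ to $2$ at $t=\infty$. This proves separation.

The function $\ell_t=\tau_{1,t}/v_t$ is real analytic in $\rho$, so it suffices to rule out proportionality on all of $(0,\infty)$. For finite $t$, the product $\rho^{1/d}\ell_t(\rho)$ tends to a positive constant independent of $t$ as $\rho\to\infty$. As $\rho\to0$, we have $\ell_t(\rho)\to1/(t\sqrt{2\pi})$, which is infinite for $t=0$. Hence different finite types are not proportional. None of them is proportional to the constant function $\ell_\infty$.
\end{proof}

\end{document}
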